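\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\gm}{\tilde{\bm{\theta}}}
\newcommand{\by}{\bm{y}}
\newcommand{\pdj}{\nabla_{(j)}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}

\title{A Short Convergence Proof for Cross-Silo Federated Learning\\ with Vertical and Horizontal Data Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Tiered Decentralized Coordinate Descent (TDCD), the algorithm of Das, Castiglia, Wang, and Patterson for data that is split by features across silos and by samples within each silo. Its clients take several steps on one mini-batch, so their gradients are biased after the first step. The original analysis controls this bias by solving a recurrence for the drift of the local gradients. We give a one-page proof of the convergence theorem in which the drift cancels instead. The proof subtracts the sampling error of a client's first gradient from all of its gradients in the round, and then expands one square. It uses no recurrence and no supporting lemmas. It yields the original theorem with its stated constants, as a consequence of a sharper bound that holds for a wider range of learning rates.
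\end{abstract}

\section{Introduction}
\label{sec:intro}

Federated learning trains a shared model on data that stays with its owners. In the \emph{horizontal} setting, the owners hold different samples. In the \emph{vertical} setting, they hold different features of the same samples. The two occur together when several organizations, or silos, record different features of one population, and each spreads its records over many clients.

For this combined setting, Das, Castiglia, Wang, and Patterson~\cite{das2022} introduced Tiered Decentralized Coordinate Descent (TDCD). In each communication round, every client takes $Q$ gradient steps on its silo's block of the model, and each silo averages the results. Their main theorem bounds the average squared gradient norm of a smooth non-convex objective, and gives the rate $\mathcal{O}(1/\sqrt{R})$ after $R$ rounds.

The difficulty is that all $Q$ steps use the same mini-batch. From the second step on, a client's iterate depends on that mini-batch, and its gradient need not be unbiased. The proof in~\cite{das2022} therefore bounds the \emph{drift} of the later gradients in terms of the first one. It derives a recurrence with ratio $1+2/Q$ from a weighted Young inequality, unrolls it, sums two geometric series, and estimates $(1+2/Q)^Q$. It then splits both terms of the smoothness inequality around the first gradient, inserts the drift bound and a second moment bound, and collects the coefficients.

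We show that the drift never has to be solved for. Let $\xi$ be the sampling error of a client's first gradient, and write each of its gradients in the round as $g=u+\xi$. Since $\xi$ has mean zero, we may replace $g$ by $u$ in the linear term of the smoothness inequality. Expanding that term produces a negative multiple of $\|u\|^2$. The drift and the quadratic term are both at most a small multiple of the average of $\|u+\xi\|^2$. The negative term absorbs both of them at once, and leaves only a multiple of $\|\xi\|^2$.

This paper makes two contributions.
\begin{enumerate}
\item We prove Theorem~1 of~\cite{das2022}, with its assumptions and constants, from one use of the Lipschitz condition on the local gradients and one four-line calculation. There is no induction over the local steps, and the size of the local gradients is never estimated.
\item We obtain from the same calculation a bound that is at most half of the original one. It holds whenever $\eta QL+\eta^2Q^2\Lm^2<1$, where $\eta$ is the learning rate and $L,\Lm$ are the smoothness constants.
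\end{enumerate}

\subsection{Related Work}

Liu et al.~\cite{liu2019} analyzed vertical federated learning with several local steps on one mini-batch, for one client per silo. Das and Patterson~\cite{das2021} gave a preliminary version of TDCD that uses a different mini-batch at each local step. The later analyses of Compressed-VFL~\cite{cvfl} and Flex-VFL~\cite{flex} treat compressed messages and heterogeneous parties, respectively. Like~\cite{das2022}, they handle mini-batch reuse through a separate lemma on the difference between the first and the later gradients of a round. Our proof does without such a lemma.

The argument closest to ours comes from horizontal learning. Zhou and Cong~\cite{zhou2018} bound the local displacement by a sum of squared gradients, and absorb this sum into a negative square that arises from the linear term; see also Wang and Joshi~\cite{wang2018}. We borrow this device. Those works draw a fresh mini-batch at every step, which lets them replace each stochastic gradient by its conditional mean, the true gradient at the local iterate. That replacement is not valid for TDCD.

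Our observation is that the vector $u$ can take the place of the true gradient. This vector has the form of the SVRG estimator of Johnson and Zhang~\cite{svrg}. Here it appears only in the analysis, and it does not need to be unbiased. The final telescoping step is the usual one for non-convex stochastic gradient descent~\cite{ghadimi2013}.

\subsection{Paper Outline}

Sections~\ref{sec:model} and~\ref{sec:algorithm} recall the setting and the algorithm. Section~\ref{sec:analysis} states the assumptions and the theorem, and Section~\ref{sec:conclusion} concludes. The entire proof is in Appendix~\ref{app:proof}.

\section{System Model and Problem Formulation}
\label{sec:model}

We use the setting of~\cite{das2022}.

\subsection{System Architecture and Training Data}

There are $N$ silos, and silo $j$ has one hub and $K_j$ clients. The features of each sample $p\in\{1,\ldots,M\}$ are divided into parts $\mathbf{X}_1^{(p)},\ldots,\mathbf{X}_N^{(p)}$. Exactly one client of silo $j$ stores $\mathbf{X}_j^{(p)}$, together with the label $y^{(p)}$.

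\subsection{Model Formulation and Loss Function}

A model $\bt=(\bt_1,\ldots,\bt_N)$ is a Euclidean vector with one block for each silo. Block $j$ parameterizes an embedding function $h_j$, and the possibly non-convex objective is
\[
\Lc(\bt)\eqdef\frac1M\sum_{p=1}^M\ell_p(\bt),
\qquad
\ell_p(\bt)\eqdef\ell\Big(\sum_{j=1}^N h_j(\bt_j;\mathbf{X}_j^{(p)});\,y^{(p)}\Big).
\]
We write $\pdj$ for the gradient with respect to block $j$. Given a mini-batch $\zeta$ of sample IDs, let $\zeta_{k,j}$ be the part stored at client $k$ of silo $j$. That client's stochastic partial derivative is
\[
g_{k,j}(\bt;\zeta)\eqdef\frac{1}{|\zeta_{k,j}|}\sum_{p\in\zeta_{k,j}}\pdj\ell_p(\bt).
\]
The analysis uses $\Lc$ and $g_{k,j}$ only through the assumptions in Section~\ref{sec:analysis}.

\section{The TDCD Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:tdcd} describes TDCD in terms of the model parameters. It starts from a fixed model $\gm^0$ and runs for $R\ge1$ rounds of $Q\ge1$ local steps, for a total of $T=QR$ iterations.

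\begin{algorithm}[ht]
\caption{Tiered Decentralized Coordinate Descent~\cite{das2022}}
\label{alg:tdcd}
\begin{algorithmic}[1]
\For{$r=0,\ldots,R-1$}
  \State Draw a mini-batch $\zeta^r$, common to all silos and independent of the past
  \For{each silo $j$ and each of its clients $k$, in parallel}
    \State $\bt_{k,j}^0\gets\gm_j^{rQ}$
    \For{$q=0,\ldots,Q-1$}
      \State Let $\by_{k,j}^q$ be $\gm^{rQ}$ with block $j$ replaced by $\bt_{k,j}^q$
      \State $\bt_{k,j}^{q+1}\gets\bt_{k,j}^q-\eta\, g_{k,j}(\by_{k,j}^q;\zeta^r)$
    \EndFor
  \EndFor
  \State Each hub $j$ sets $\gm_j^{(r+1)Q}\gets\frac{1}{K_j}\sum_{k=1}^{K_j}\bt_{k,j}^Q$
\EndFor
\end{algorithmic}
\end{algorithm}

The vector $\by_{k,j}^q$ is the client's view of the model. Its other blocks stay fixed because the hubs exchange embeddings only at the start of a round. The hubs average after all $Q$ steps, as in the description and the analysis in~\cite{das2022}.

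\section{Convergence Analysis}
\label{sec:analysis}

We state the three assumptions of~\cite{das2022} in the form in which that paper's proof applies them.

\begin{assumption}\label{as:smooth}
For all models $\bt,\bt'$, all clients $(k,j)$, and all mini-batches $\zeta$,
\[
\|\nabla\Lc(\bt)-\nabla\Lc(\bt')\|\le L\|\bt-\bt'\|,
\qquad
\|g_{k,j}(\bt;\zeta)-g_{k,j}(\bt';\zeta)\|\le L_{k,j}\|\bt-\bt'\|.
\]
\end{assumption}

\begin{assumption}\label{as:lower}
There is a constant $\Lc_{\inf}$ with $\Lc(\bt)\ge\Lc_{\inf}$ for all $\bt$.
\end{assumption}

\begin{assumption}\label{as:noise}
For every fixed model $\bt$ and every client $(k,j)$,
\[
\ex_\zeta\, g_{k,j}(\bt;\zeta)=\pdj\Lc(\bt),
\qquad
\ex_\zeta\|g_{k,j}(\bt;\zeta)-\pdj\Lc(\bt)\|^2\le\sigma_j^2.
\]
\end{assumption}

We set
\[
\Lm\eqdef\max_{k,j}L_{k,j},
\qquad
c\eqdef\eta QL+\eta^2Q^2\Lm^2.
\]
The second statement below is Theorem~1 of~\cite{das2022}, with the model at the start of round $r$ written as $\gm^{rQ}$. Both statements are proved in Appendix~\ref{app:proof}.

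\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:noise} hold. If $\eta>0$ and $c<1$, then
\begin{equation}\label{eq:sharp}
\frac1R\sum_{r=0}^{R-1}\ex\|\nabla\Lc(\gm^{rQ})\|^2
\le\frac{2\big(\Lc(\gm^0)-\ex\Lc(\gm^T)\big)}{\eta QR}
+\frac{c}{1-c}\sum_{j=1}^N\sigma_j^2.
\end{equation}
In particular, if $0<\eta\le\dfrac{1}{8Q\max(L,\Lm)}$, then
\begin{align}
\frac1R\sum_{r=0}^{R-1}\ex\|\nabla\Lc(\gm^{rQ})\|^2
&\le\frac{4\big(\Lc(\gm^0)-\ex\Lc(\gm^T)\big)}{\eta QR}\nonumber\\
&\quad+4\big(\eta LQ+4\eta^2Q^2\Lm^2+8\eta^3Q^3L\Lm^2\big)\sum_{j=1}^N\sigma_j^2.
\label{eq:original}
\end{align}
\end{theorem}

The two parts of $c$ have separate sources. The term $\eta QL$ comes from the curvature of $\Lc$ along the step made by a whole round. The term $\eta^2Q^2\Lm^2$ comes from the change in a client's gradient within the round.

\begin{remark}
The condition $c<1$ holds whenever $\eta Q\max(L,\Lm)<(\sqrt5-1)/2\approx0.618$. The corresponding threshold in~\cite{das2022} is $1/8$.
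\end{remark}

\begin{remark}
The proof uses the two conditions of Assumption~\ref{as:noise} only after averaging them over the clients of a silo. Individual clients may therefore be biased, provided that the averaged conditions hold.
\end{remark}

\begin{remark}
Assumption~\ref{as:lower} is needed only to turn~\eqref{eq:sharp} into a rate. For $\eta=1/\big(3Q\max(L,\Lm)\sqrt R\big)$ we have $c\le4/(9\sqrt R)$, so the right-hand side of~\eqref{eq:sharp} is at most
\[
\frac{1}{\sqrt R}\Big(6\max(L,\Lm)\big(\Lc(\gm^0)-\Lc_{\inf}\big)+\sum_{j=1}^N\sigma_j^2\Big).
\]
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have given a direct proof of the convergence theorem for TDCD. Once the sampling error of the first step is subtracted from the local gradients, a negative square absorbs the effect of reusing the mini-batch. This removes the drift recurrence, and it improves both the constants and the range of learning rates. It would be interesting to carry the argument over to compressed messages and to other local optimizers.

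\appendix

\section{Proof of the Theorem}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=\eta Q$, so that $c=\gamma L+\gamma^2\Lm^2$. Fix a round $r$ and its mini-batch, and write $x=\gm^{rQ}$ and $x+d=\gm^{(r+1)Q}$. Integrating the $L$-Lipschitz gradient along the segment from $x$ to $x+d$ gives the standard smoothness inequality
\begin{equation}\label{eq:smooth}
\Lc(x+d)-\Lc(x)\le\sum_{j=1}^N\Big(\langle\pdj\Lc(x),d_j\rangle+\frac L2\|d_j\|^2\Big).
\end{equation}

To bound the $j$th summand, fix $j$ and put
\[
v=\pdj\Lc(x),\qquad
g_k^q=g_{k,j}(\by_{k,j}^q;\zeta^r),\qquad
\xi_k=g_k^0-v,\qquad
u_k^q=g_k^q-\xi_k.
\]
A bar denotes the average over all pairs $(k,q)$ with $1\le k\le K_j$ and $0\le q<Q$. Thus $d_j=-\gamma\bar g=-\gamma(\bar\xi+\bar u)$.

The view $\by_{k,j}^q$ differs from $\by_{k,j}^0=x$ only in block $j$, where the difference is $-\eta\sum_{s<q}g_k^s$. By Assumption~\ref{as:smooth} and the Cauchy--Schwarz inequality,
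\begin{equation}\label{eq:lip}
\|u_k^q-v\|^2=\|g_k^q-g_k^0\|^2
\le\Lm^2\Big\|\eta\sum_{s=0}^{q-1}g_k^s\Big\|^2
\le\gamma^2\Lm^2\cdot\frac1Q\sum_{s=0}^{Q-1}\|g_k^s\|^2.
\end{equation}
Hence
\begin{align}
\frac2\gamma\Big(\langle v,d_j\rangle+\frac L2\|d_j\|^2\Big)
&=-2\langle v,\bar\xi\rangle-2\langle v,\bar u\rangle+\gamma L\|\bar g\|^2\nonumber\\
&\overset{(a)}{=}-2\langle v,\bar\xi\rangle-\|v\|^2-\overline{\|u\|^2}+\overline{\|u-v\|^2}+\gamma L\|\bar g\|^2\nonumber\\
&\overset{(b)}{\le}-2\langle v,\bar\xi\rangle-\|v\|^2-\overline{\|u\|^2}+c\,\overline{\|g\|^2}\nonumber\\
&\overset{(c)}{\le}-2\langle v,\bar\xi\rangle-\|v\|^2+\frac{c}{1-c}\,\overline{\|\xi\|^2}.
\label{eq:block}
\end{align}
Here (a) expands $\|u-v\|^2$, and (b) uses the average of~\eqref{eq:lip} together with $\|\bar g\|^2\le\overline{\|g\|^2}$. Step (c) uses $g=u+\xi$ and Young's inequality $c\|u+\xi\|^2\le\|u\|^2+\frac{c}{1-c}\|\xi\|^2$, whose right side exceeds its left side by $\|(1-c)u-c\xi\|^2/(1-c)$.

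Up to this point, everything holds for each realization of the mini-batch. The vector $\xi_k=g_{k,j}(x;\zeta^r)-\pdj\Lc(x)$ is the sampling error at $x$, and $\zeta^r$ is independent of $x$. Assumption~\ref{as:noise} therefore gives $\ex[\bar\xi\mid x]=0$ and $\ex\big[\,\overline{\|\xi\|^2}\mid x\big]\le\sigma_j^2$. We insert~\eqref{eq:block} into~\eqref{eq:smooth} and take expectations, which are finite because there are finitely many mini-batches:
\[
\frac2\gamma\Big(\ex\Lc(\gm^{(r+1)Q})-\ex\Lc(\gm^{rQ})\Big)
\le-\ex\|\nabla\Lc(\gm^{rQ})\|^2+\frac{c}{1-c}\sum_{j=1}^N\sigma_j^2.
\]
Averaging over $r=0,\ldots,R-1$ telescopes the left side and proves~\eqref{eq:sharp}.

Finally, if $\eta\le1/(8Q\max(L,\Lm))$, then $c\le\frac18+\frac1{64}<\frac12$. The right side of~\eqref{eq:sharp} is nonnegative because it bounds an average of squares, so we may double it. This gives~\eqref{eq:original}, since
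\[
\frac{2c}{1-c}\le4c\le4\big(\gamma L+4\gamma^2\Lm^2+8\gamma^3L\Lm^2\big).\qedhere
\]
\end{proof}

\end{document}
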